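\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\convp}{\overset{\mathbb{P}}{\rightarrow}}

\title{A short proof of the saddlepoint approximation \\ for conditionally independent summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To justify saddlepoint approximations to resampling $p$-values, Niu, Ray Choudhury and Katsevich showed that the Lugannani--Rice formula is asymptotically equivalent to the conditional tail probability of an average of light-tailed, conditionally independent summands, for any cutoff tending to zero. We give a short proof of their theorem in full generality. Two limiting regimes suffice. The central limit theorem settles one, and L\'evy's continuity theorem, applied to a reweighted tilted law, settles the other. The proof needs no Berry--Esseen inequality, no conditional limit theorem, and no separate treatment of negative cutoffs. It uses only third moments of the tilted summands, which also weakens the moment assumption in their application to the sign-flipping test.
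\end{abstract}

\section{Introduction}

\subsection{Saddlepoint approximations to conditional tail probabilities}

Small resampling $p$-values are expensive to compute by simulation. The \textit{saddlepoint approximation} (SPA) of \citet{Daniels1954} and \citet{LR1980} replaces the simulation by the solution of one scalar equation. For sign-flipping, bootstrap and conditional randomization tests based on an average, the target has the form
\begin{equation}\label{eq:p}
p_n \equiv \P\left[\left.\frac1n\sum_{i=1}^n W_{in}\geq w_n\ \right|\ \mathcal F_n\right].
\end{equation}
Here $\mathcal F_n$ represents the data, the cutoff $w_n$ is a function of the data, and the $W_{in}$ are independent given the data. Their conditional laws often have neither densities nor a common lattice.

\citet{NRK} proved that the Lugannani--Rice approximation $\hat p_n$ nevertheless satisfies $p_n=\hat p_n(1+o_{\P}(1))$ whenever $w_n\convp0$, assuming only light tails and a nondegenerate variance. Their proof runs through some thirty lemmas, and its length has three main sources. \textbf{First,} the conditioning is carried through every step, which calls for conditional versions of exponential tilting and of the limit theorems. \textbf{Second,} positive, negative and zero cutoffs receive different arguments. \textbf{Third,} the tilted sum is handled by a Berry--Esseen bound, and both the error of that bound and the resulting Gaussian integral must then be compared with $\hat p_n$ at every depth in the tail.

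\subsection{Our contributions}

\textbf{We prove the same theorem (Theorem~\ref{thm:main}) without any of these three steps.} The conditioning is removed at the outset: if the theorem failed, choosing one outcome for each $n$ would give a counterexample with nonrandom laws and cutoffs. In that setting we may pass to a subsequence along which the standardized cutoff has a limit $x\in[-\infty,\infty]$. \textbf{It is then enough to compute limits, and no rate of normal approximation is needed.} If $x<\infty$, both $p_n$ and $\hat p_n$ tend to $1-\Phi(x)>0$, whatever the signs of the cutoffs. If $x=\infty$, both are equivalent to a single term of the Lugannani--Rice formula. For $p_n$, this follows from a short local limit argument (Lemma~\ref{lem:local}), which we give in full.

\subsection{Related work}

The closest work is \citet{NRK}, whose proof follows \citet{Robinson1982}. A later version of their companion paper \citep[Theorem~1]{NHRK} gives a finite-sample bound, obtained from the large deviation estimate of \citet{Sakhanenko1991}. That bound includes a rate. However, it requires the largest Bernstein scale of the summands, multiplied by $|w_n|$, to be small relative to their average variance. Theorem~\ref{thm:main} has no such requirement: it covers random signs with weights $n^{1/4},1,\dots,1$ at the cutoff $n^{-1/8}$. Related unconditional expansions under Bernstein's condition were obtained by \citet{FGL2015}, using tilting and the Berry--Esseen inequality.

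Our ingredients are classical, and the contribution is the short route they give to Theorem~\ref{thm:main}. Tilting goes back to \citet{Cramer1938}, and the asymptotic formula for $x=\infty$ is of the type found by \citet{BR1960}. \citet{CS1993} derived such formulas from local limit theorems for the tilted law. Proving local limit theorems with test functions whose Fourier transforms have compact support is also standard \citep{Shepp1964,DKN2015}. We take from \citet[Chapter~10]{Breiman1968} the device of reweighting by one positive function of this kind and then applying the continuity theorem. The bound~\eqref{eq:cf} is the usual symmetrization estimate \citep[Chapter~V]{Petrov1975}.

\subsection{Overview of the paper}

Section~\ref{sec:statement} gives the setting and the theorem, and Section~\ref{sec:sign} records a consequence for the sign-flipping test. Section~\ref{sec:proof} proves the theorem using two lemmas, which are proved in Appendix~\ref{app:lemmas}. Section~\ref{sec:discussion} describes the limits of the method.

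\section{The conditional SPA}\label{sec:statement}

We work in the setting of \citet{NRK}. For each $n$, the variables $W_{1n},\dots,W_{nn}$ are independent and have mean zero given a $\sigma$-algebra $\mathcal F_n$, and the real cutoff $w_n$ is $\mathcal F_n$-measurable. Conditional expectations are integrals against regular conditional distributions.

\subsection{Tail assumptions}

\begin{assumption}[Conditionally sub-exponential summands]\label{as:cse}
For a constant $\beta>0$ and finite $\mathcal F_n$-measurable variables $\theta_n=O_{\P}(1)$, almost surely
\[
\P[|W_{in}|\geq t\mid\mathcal F_n]\leq\theta_n e^{-\beta t}\quad\text{for all } t>0 \text{ and all } i,n.
\]
\end{assumption}

\begin{assumption}[Conditionally bounded summands]\label{as:ccs}
For finite $\mathcal F_n$-measurable variables $\nu_{in}$ with $\frac1n\sum_{i=1}^n\nu_{in}^4=O_{\P}(1)$, almost surely $|W_{in}|\leq\nu_{in}$ for all $i,n$.
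\end{assumption}

\subsection{The Lugannani--Rice formula}

Define the conditional cumulant-generating functions
\[
K_{in}(s)\equiv\log\E[e^{sW_{in}}\mid\mathcal F_n],\qquad K_n(s)\equiv\frac1n\sum_{i=1}^nK_{in}(s).
\]
Fix any $\varepsilon>0$ such that, almost surely, every $K_{in}$ is finite on $(-\varepsilon,\varepsilon)$. Every $\varepsilon\leq\beta$ qualifies under Assumption~\ref{as:cse}, and every $\varepsilon$ qualifies under Assumption~\ref{as:ccs}. Differentiation under the integral shows that $K_{in}$ is smooth on this interval. Its first three derivatives at $s$ are the mean, variance and third central moment of the \textit{tilted law}, which has density $y\mapsto e^{sy-K_{in}(s)}$ with respect to the conditional law of $W_{in}$.

The solutions of the \textit{saddlepoint equation} form the set
\[
S_n\equiv\{s\in[-\varepsilon/2,\varepsilon/2]:K_n'(s)=w_n\}.
\]
Let $\hat s_n$ be its element if $|S_n|=1$, and let $\hat s_n\equiv\frac\varepsilon2\sgn(w_n)$ otherwise. Put
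\[
\lambda_n\equiv\hat s_n\sqrt{nK_n''(\hat s_n)},\qquad r_n\equiv\sgn(\hat s_n)\sqrt{2n(\hat s_nw_n-K_n(\hat s_n))},
\]
with $r_n\equiv\sgn(\hat s_n)$ if the last radicand is negative. With $\Phi$ and $\phi$ the standard normal distribution function and density, the approximation is
\begin{equation}\label{eq:LR}
\hat p_n\equiv1-\Phi(r_n)+\phi(r_n)\left\{\frac1{\lambda_n}-\frac1{r_n}\right\}.
\end{equation}
At $w_n=0$ the term in braces is read as zero, so $\hat p_n=1/2$. The value assigned to $\hat p_n$ when $w_n\neq0$ but $\lambda_nr_n=0$ will not matter.

\subsection{Statement of the main result}

For nonnegative variables $V_n$, write $V_n=\Omega_{\P}(1)$ if $\limsup_n\P[V_n<1/M]\to0$ as $M\to\infty$.

\begin{theorem}[{\citealp[Theorem~1]{NRK}}]\label{thm:main}
In the setting above, let Assumption~\ref{as:cse} or Assumption~\ref{as:ccs} hold. If
\begin{equation}\label{eq:hyp}
\frac1n\sum_{i=1}^n\E[W_{in}^2\mid\mathcal F_n]=\Omega_{\P}(1)\qquad\text{and}\qquad w_n\convp0,
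\end{equation}
then the tail probability~\eqref{eq:p} and its approximation~\eqref{eq:LR} satisfy
\begin{equation}\label{eq:conclusion}
\P[|S_n|=1]\to1\qquad\text{and}\qquad p_n=\hat p_n(1+o_{\P}(1)).
\end{equation}
\end{theorem}

\subsection{Remarks on Theorem~\ref{thm:main} and its proof}

\begin{remark}[Role of the tail assumptions]\label{rem:moment}
Denote the average third absolute moment of the tilted laws by
\[
m_n(s)\equiv\frac1n\sum_{i=1}^n\E\left[|W_{in}|^3e^{sW_{in}-K_{in}(s)}\mid\mathcal F_n\right].
\]
Beyond the existence of $\varepsilon$, we use Assumptions~\ref{as:cse} and~\ref{as:ccs} only to obtain
\begin{equation}\label{eq:moment}
\sup_{|s|\leq a}m_n(s)=O_{\P}(1)\quad\text{for some constant }a\in(0,\varepsilon/2].
\end{equation}
The theorem therefore holds with~\eqref{eq:moment} in their place.
\end{remark}

\begin{remark}[Limit theorems used]\label{rem:tools}
We quote two limit theorems \citep[Sections~25--27]{Billingsley1995}.

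\textit{Lyapunov's theorem.} Consider sums of independent variables, the $n$th sum having variance $\sigma_n^2>0$. If the third absolute central moments of its summands add up to $o(\sigma_n^3)$, then the standardized sums converge in law to $N(0,1)$.

\textit{L\'evy's continuity theorem.} Let $\mu_n,\mu$ be nonzero finite measures on $\R$, and suppose the Fourier transforms of $\mu_n$ converge pointwise to that of $\mu$. Then $\int f\,d\mu_n\to\int f\,d\mu$ for every bounded Borel function $f$ that is continuous $\mu$-almost everywhere. This is the usual statement after dividing by the total masses, which converge because they are the transforms at zero.
\end{remark}

\section{Application: Sign-flipping with three moments}\label{sec:sign}

Let $X_{in}=\tau_n+\xi_{in}$, where $\tau_n$ is a constant and the errors $\xi_{1n},\dots,\xi_{nn}$ are independent and symmetric about zero. The sign-flipping $p$-value for the hypothesis $\tau_n=0$ is~\eqref{eq:p} with
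\[
\mathcal F_n=\sigma(X_{1n},\dots,X_{nn}),\qquad W_{in}=\pi_{in}X_{in},\qquad w_n=\frac1n\sum_{i=1}^nX_{in},
\]
where the $\pi_{in}$ are fair signs, independent of each other and of the data. Here $K_{in}(s)=\log\cosh(sX_{in})$, so any $\varepsilon$ may be used. \citet[Theorem~2]{NRK} justify the SPA for this test using moments of order $4+\delta$. By Remark~\ref{rem:moment}, three moments are enough; see Appendix~\ref{app:sign}.

\begin{theorem}\label{thm:sign}
Conclusion~\eqref{eq:conclusion} holds for the sign-flipping test if
\[
\tau_n\to0,\qquad\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\E[\xi_{in}^2]>0,\qquad\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E[|\xi_{in}|^3]<\infty.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We remove the conditioning, locate the saddlepoint, and then treat the two regimes.

\subsection{Removing the conditioning}

\begin{lemma}\label{lem:moment}
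Each of Assumptions~\ref{as:cse} and~\ref{as:ccs} implies~\eqref{eq:moment}.
\end{lemma}

This lemma reduces the theorem to the following statement, in which $n$ may range over any infinite set of positive integers.

\begin{proposition}\label{prop:fixed}
Let each $\mathcal F_n$ be trivial, let each $K_{in}$ be finite on $(-\varepsilon,\varepsilon)$, and let $w_n\to0$. Suppose that, for constants $a\in(0,\varepsilon/2]$ and $M\geq1$ and for all $n$,
\begin{equation}\label{eq:M}
K_n''(0)\geq1/M\qquad\text{and}\qquad\sup_{|s|\leq a}m_n(s)\leq M.
\end{equation}
Then $|S_n|=1$ for all large $n$, and $p_n/\hat p_n\to1$.
\end{proposition}

To deduce Theorem~\ref{thm:main}, first discard a null set. At every remaining outcome $\omega$ and for every $n$, the conditional law of $(W_{1n},\dots,W_{nn})$ is a product of mean-zero laws whose cumulant-generating functions are finite on $(-\varepsilon,\varepsilon)$. Since $w_n$ is $\mathcal F_n$-measurable, we may also take $p_n(\omega)$ to be the tail probability under this product law at the fixed cutoff $w_n(\omega)$.

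Take $a$ from~\eqref{eq:moment}. As $w_n\convp0$, there are constants $\delta_n\to0$ with $\P[|w_n|>\delta_n]\to0$. For fixed $M\geq1$ and $\eta>0$, consider the events
\[
G_n\equiv\{\text{\eqref{eq:M} holds and }|w_n|\leq\delta_n\},\qquad A_n\equiv\{|S_n|=1\text{ and }|p_n/\hat p_n-1|\leq\eta\}.
\]
We claim that $G_n\subseteq A_n$ for all large $n$. Otherwise, choose $\omega_n\in G_n\setminus A_n$ for infinitely many $n$. The product laws at $\omega_n$ and the cutoffs $w_n(\omega_n)$ then satisfy the hypotheses of Proposition~\ref{prop:fixed} and violate its conclusion. Hence
\[
\limsup_{n\to\infty}\P[A_n^c]\leq\limsup_{n\to\infty}\P[G_n^c].
\]
The left side does not depend on $M$. Since $K_n''(0)$ is the average in~\eqref{eq:hyp}, the right side tends to zero as $M\to\infty$ by~\eqref{eq:hyp} and~\eqref{eq:moment}. This gives~\eqref{eq:conclusion}. It remains to prove Proposition~\ref{prop:fixed}.

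\subsection{Locating the saddlepoint}

Write $v_n\equiv K_n''(0)$. The inequality $\E|X-\E X|^3\leq8\E|X|^3$ gives $|K_n'''|\leq8M$ on $[-a,a]$. Decreasing $a$ preserves~\eqref{eq:M}, so assume $a\leq1/(16M^2)$. Then
\begin{equation}\label{eq:curvature}
\left|\frac{K_n''(s)}{v_n}-1\right|\leq8M^2|s|\leq\frac12\qquad\text{for }|s|\leq a.
\end{equation}
Thus $K_n'$ has slope at least $1/(2M)$ on $[-a,a]$. It vanishes at zero, and it is nondecreasing on $(-\varepsilon,\varepsilon)$ because $K_n''$ is an average of variances. As soon as $|w_n|<a/(2M)$, it follows that $|S_n|=1$, that $\hat s_n$ has the sign of $w_n$, and that $|\hat s_n|\leq2M|w_n|$. In particular, $\hat s_n\to0$.

Let $x_n\equiv w_n\sqrt{n/v_n}$ be the standardized cutoff. Insert~\eqref{eq:curvature} into the definition of $\lambda_n$ and into the identities
\[
w_n=\int_0^{\hat s_n}K_n''(s)\,ds,\qquad\hat s_nw_n-K_n(\hat s_n)=\int_0^{\hat s_n}sK_n''(s)\,ds.
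\]
We find that
\begin{equation}\label{eq:three}
\text{each of }x_n,\ \lambda_n,\ r_n\text{ has the form }\ \hat s_n\sqrt{nv_n}\,\bigl(1+O(|\hat s_n|)\bigr).
\end{equation}
For $w_n\neq0$, taking reciprocals gives $1/\lambda_n-1/r_n=O(1/\sqrt{nv_n})$. For $w_n=0$, this difference is zero by convention. In either case,
\begin{equation}\label{eq:additive}
\hat p_n=1-\Phi(r_n)+O(n^{-1/2}).
\end{equation}

It suffices to show that every subsequence has a further subsequence along which $p_n/\hat p_n\to1$. We may therefore assume that $x_n\to x\in[-\infty,\infty]$. By~\eqref{eq:three}, also $\lambda_n\to x$ and $r_n\to x$.

\subsection{The regime \texorpdfstring{$x<\infty$}{x < infinity}}

Lyapunov's theorem applies to the $W_{in}$, since $nm_n(0)/(nv_n)^{3/2}\leq M^{5/2}n^{-1/2}$. As $\Phi$ is continuous, the distribution functions converge uniformly, so
\[
p_n=\P\left[\frac1{\sqrt{nv_n}}\sum_{i=1}^nW_{in}\geq x_n\right]\to1-\Phi(x),
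\]
where $\Phi(-\infty)=0$. By~\eqref{eq:additive}, $\hat p_n$ has the same limit. This limit is positive, so $p_n/\hat p_n\to1$.

\subsection{The regime \texorpdfstring{$x=\infty$}{x = infinity}}

We show that $\hat p_n$ and $p_n$ are both equivalent to $\phi(r_n)/\lambda_n$. By~\eqref{eq:three}, $\lambda_n/r_n\to1$. Since $1-\Phi(r)\sim\phi(r)/r$ as $r\to\infty$,
\begin{equation}\label{eq:LRtail}
\frac{\hat p_n}{\phi(r_n)/\lambda_n}=1+\frac{\lambda_n}{r_n}\left\{\frac{r_n(1-\Phi(r_n))}{\phi(r_n)}-1\right\}\to1.
\end{equation}
For $p_n$, we use the following local limit statement.

\begin{lemma}\label{lem:local}
For each $n$, let $Y_{1n},\dots,Y_{nn}$ be independent, with finite third moments and total variance $\sigma_n^2>0$. Set
\[
Z_n\equiv\frac1{\sigma_n}\sum_{i=1}^n(Y_{in}-\E Y_{in}),\qquad L_n\equiv\frac1{\sigma_n^3}\sum_{i=1}^n\E|Y_{in}|^3.
\]
For any numbers $\lambda_n\to\infty$ with $\lambda_nL_n\to0$,
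\[
\lambda_n\,\E\left[e^{-\lambda_nZ_n}\ind(Z_n\geq0)\right]\to\frac1{\sqrt{2\pi}}.
\]
\end{lemma}

Take the $Y_{in}$ to be independent, with the laws of the $W_{in}$ tilted by $\hat s_n$. Their sum has mean $nw_n$ and variance $\sigma_n^2=nK_n''(\hat s_n)$. Hence $\lambda_n=\hat s_n\sigma_n$, and
\[
\lambda_nL_n=\frac{\hat s_nm_n(\hat s_n)}{K_n''(\hat s_n)}\leq2M^2\hat s_n\to0.
\]
The density of the original joint law with respect to the tilted one, evaluated at $(Y_{1n},\dots,Y_{nn})$, is
\[
\exp\Bigl(nK_n(\hat s_n)-\hat s_n\sum_{i=1}^nY_{in}\Bigr)=\exp\bigl(-r_n^2/2-\lambda_nZ_n\bigr).
\]
Lemma~\ref{lem:local} therefore yields
\[
p_n=e^{-r_n^2/2}\,\E\left[e^{-\lambda_nZ_n}\ind(Z_n\geq0)\right]\sim\frac{\phi(r_n)}{\lambda_n}.
\]
Together with~\eqref{eq:LRtail}, this proves Proposition~\ref{prop:fixed}, and hence Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}

The proof shows why smoothness and lattice structure play no part in Theorem~\ref{thm:main}. After tilting, the tail probability is determined by a window of width of order $1/\hat s_n$ next to the mean of the sum. This width diverges because $w_n\to0$. Only frequencies near zero are then relevant, and third moments control the characteristic function there.

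Like the original theorem, our argument gives no rate; for finite-sample bounds, see \citet{NHRK}. It also does not cover cutoffs bounded away from zero, where the window need not grow and lattice structure can change the leading constant.

\appendix

\section{Proofs of the two lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

Under Assumption~\ref{as:ccs}, the $i$th tilted law is supported on $[-\nu_{in},\nu_{in}]$. So for every $s$,
\[
m_n(s)\leq\frac1n\sum_{i=1}^n\nu_{in}^3\leq1+\frac1n\sum_{i=1}^n\nu_{in}^4=O_{\P}(1).
\]
Under Assumption~\ref{as:cse}, let $|s|\leq a\equiv\min(\varepsilon/2,\beta/4)$. Jensen's inequality gives $K_{in}(s)\geq0$, and $|y|^3\leq Ce^{\beta|y|/4}$ with $C\equiv6(4/\beta)^3$. Each term in the average defining $m_n(s)$ is therefore at most
\[
C\,\E[e^{\beta|W_{in}|/2}\mid\mathcal F_n]\leq C\left(1+\int_0^\infty\frac\beta2e^{\beta t/2}\,\theta_ne^{-\beta t}\,dt\right)=C(1+\theta_n).
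\]
This bound is $O_{\P}(1)$ and does not depend on $i$ or $s$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $\psi_n$ be the characteristic function of $Z_n$. The hypotheses force $L_n\to0$, and $\E|Y_{in}-\E Y_{in}|^3\leq8\E|Y_{in}|^3$. By Lyapunov's theorem, $\psi_n(t)\to e^{-t^2/2}$ for every $t$. If $Y'$ is an independent copy of $Y$, the inequality $\cos y\leq1-y^2/2+|y|^3/6$ gives
\[
|\E e^{\ii uY}|^2=\E\cos(u(Y-Y'))\leq\exp\left(-u^2\V[Y]+\tfrac43|u|^3\E|Y|^3\right).
\]
Multiplying over the summands with $u=t/\sigma_n$ gives $|\psi_n(t)|^2\leq\exp(-t^2+\frac43L_n|t|^3)$, so
\begin{equation}\label{eq:cf}
|\psi_n(t)|\leq e^{-t^2/4}\qquad\text{whenever }|t|L_n\leq3/8.
\end{equation}

Set $g(t)\equiv(\max\{1-|t|,0\})^2$ and
\[
k(y)\equiv\int_\R g(t)e^{\ii ty}\,dt=\frac{4(y-\sin y)}{y^3},\qquad k(0)=\frac23.
\]
The function $k$ is continuous and strictly positive, and $k(y)\sim4/y^2$ as $|y|\to\infty$. Define finite measures
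\[
\mu_n(B)\equiv\lambda_n\,\E[k(\lambda_nZ_n)\ind(\lambda_nZ_n\in B)],\qquad\mu(B)\equiv\frac1{\sqrt{2\pi}}\int_Bk(y)\,dy.
\]
For fixed $u\in\R$, Fubini's theorem and a change of variables give
\[
\int e^{\ii uy}\,\mu_n(dy)=\lambda_n\int_\R g(t)\,\psi_n(\lambda_n(t+u))\,dt=\int_\R g(t/\lambda_n-u)\,\psi_n(t)\,dt.
\]
The last integrand vanishes unless $|t|\leq(1+|u|)\lambda_n$. Since $\lambda_nL_n\to0$, the bound~\eqref{eq:cf} shows that it is dominated by $e^{-t^2/4}$ for all large $n$. Since $\lambda_n\to\infty$, it converges pointwise to $g(-u)e^{-t^2/2}$. The integral thus tends to $\sqrt{2\pi}\,g(-u)$, which equals $\int e^{\ii uy}\mu(dy)$ by Fourier inversion.

Finally, $f(y)\equiv e^{-y}\ind(y\geq0)/k(y)$ is bounded, and is continuous except at zero. L\'evy's continuity theorem gives
\[
\lambda_n\,\E\left[e^{-\lambda_nZ_n}\ind(Z_n\geq0)\right]=\int f\,d\mu_n\to\int f\,d\mu=\frac1{\sqrt{2\pi}},
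\]
as claimed.\qed

\section{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

By Remark~\ref{rem:moment}, it suffices to check~\eqref{eq:hyp} and~\eqref{eq:moment}. For every $s$ we have $m_n(s)=\frac1n\sum_i|X_{in}|^3$. This average has bounded expectation for large $n$, which gives~\eqref{eq:moment}. The cutoff $w_n$ has mean $\tau_n$ and variance $O(1/n)$, so $w_n\convp0$. For a constant $T>0$, put $V_n\equiv\frac1n\sum_i\min(X_{in}^2,T^2)$. Then $\V[V_n]\leq T^4/n$, and for large $n$,
\[
\E[V_n]\geq\frac1n\sum_{i=1}^n\E[\xi_{in}^2]-\frac1{nT}\sum_{i=1}^n\E|X_{in}|^3.
\]
For $T$ large enough, the right side has positive lower limit, so $V_n=\Omega_{\P}(1)$ by Chebyshev's inequality. Since $\frac1n\sum_i\E[W_{in}^2\mid\mathcal F_n]=\frac1n\sum_iX_{in}^2\geq V_n$, condition~\eqref{eq:hyp} follows.\qed

\end{document}
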